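# Preference Matching Beyond Bradley–Terry: The Unique Consistent and Clone-Independent Alignment Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference matching asks a language model to generate responses in proportion to their Bradley–Terry (BT) strengths. It specifies no target when human preferences have no BT representation. We show that the proposed extension, group preference matching, is not well defined, and that two standard axioms of social choice determine a replacement. Exactly one continuous and neutral aggregation rule satisfies preference matching, group consistency and clone independence. It is the stationary distribution of the chain in which a random labeler compares the current response with a fresh reference sample and the winner stays. The same axioms single out preference matching itself: the KL-regularized RLHF target with coefficient $\beta$ extends to a consistent and clone-independent rule if and only if $\beta=1$. Finally, we drop preference matching. Under a Pareto-type condition, every consistent and clone-independent rule that uses only pairwise probabilities solves one fixed-point equation with three constants. This family includes best-of-two sampling and the winner-stays rule, and has maximal lotteries as a limit.

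## 1 Introduction

Large language models (LLMs) are commonly aligned by Reinforcement Learning from Human Feedback (RLHF) (Ouyang et al., 2022). RLHF fits a BT reward to pairwise comparisons and tilts a reference policy toward responses with high reward. When labelers disagree, their pooled comparisons need not follow any BT model. RLHF then acts as a voting rule, and it ranks responses by Borda count (Siththaranjan et al., 2024).

Xiao et al. (2025) argue that a generative model needs axioms about distributions, in addition to axioms about winners and rankings. They propose preference matching for BT preferences, a symmetry axiom, and group preference matching for general preferences. RLHF fails the last axiom, and they ask for methods that satisfy all three. The underlying question is:

> *Which distribution should an aligned model generate when no single reward describes its labelers?*

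We first show that group preference matching does not answer this question, because its target depends on how the labelers are partitioned. One can remove the ambiguity by using first-place shares, but that rule contradicts preference matching. We therefore keep only two of its properties. Groups that lead to the same policy should still lead to it when pooled, and opinions about variants of one response should not affect other responses.

Our main result is that these two properties and preference matching determine the target on every preference profile (Theorem 3.2). The target is the stationary distribution of a classical Markov chain. We do not assume that the rule minimizes a loss, is differentiable, or depends only on pairwise comparisons.

Secondly, no other KL coefficient admits such an extension (Theorem 3.3). This gives preference matching a justification independent of its original motivation in fairness.

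Finally, we reduce all consistent and clone-independent pairwise rules that satisfy a dominance condition to a three-parameter equation (Theorem 4.1). These results are counterparts, for alignment with a reference policy, of the characterization of maximal lotteries by Brandl et al. (2016).

## 2 Preliminaries: Preference Matching and Group Preference Matching

**Preference Profiles.** Fix a prompt and a finite set $Y$ of responses. A *profile* $\tau$ is a probability distribution over strict rankings of $Y$. Let $P_{ij}$ be the fraction of labelers who rank $i$ above $j$, with $P_{ii}=1/2$. The *margins* are $M_{ij}=2P_{ij}-1$. A profile is *BT-embeddable* with reward $r$ if $P_{ij}=\sigma(r_i-r_j)$ for all $i,j$, where $\sigma$ is the logistic function. The Plackett–Luce (PL) profile with weights $e^{r_i}$ is an example.

A *reference policy* is a distribution $\mu$ on $Y$ with full support. For a policy $\pi$, we call $w_i=\pi_i/\mu_i$ the *density* of response $i$.

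**Definition 2.1 (Probabilistic Aggregation Rule).** A *rule* $\rho$ assigns a distribution $\rho(\mu,\tau)$ on $Y$ to every finite nonempty $Y$, reference $\mu$ and profile $\tau$. It is continuous in $(\mu,\tau)$, and it is *neutral*: renaming the responses renames the output.

Neutrality is our reading of the preference equivalence axiom of Xiao et al. (2025). Their setting corresponds to uniform $\mu$.

**RLHF under BT Preferences.** On a BT-embeddable profile, reward modeling recovers $r$. Policy optimization with KL coefficient $\beta\in(0,\infty)$ then returns
$$\pi_i\propto\mu_i e^{r_i/\beta}.\tag{1}$$
A rule is *$\beta$-matching* if it returns (1) on every BT-embeddable profile.

**Axiom 1 (Preference Matching).** The rule is $1$-matching.

For uniform $\mu$, this says that $\pi_i/(\pi_i+\pi_j)=P_{ij}$ on BT-embeddable profiles.

**Group Preference Matching.** Xiao et al. (2025) partition the labelers into BT-embeddable groups and average the groups' preference matching distributions. Their uniqueness theorem states that the result is independent of the partition. The following example contradicts it.

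**Example 1.** Take two equally large groups with PL weights $(4,2,1)$ and $(1,2,4)$. Averaging their distributions gives $(5/14,\,4/14,\,5/14)$. The pooled profile has $P_{ij}=1/2$ for every pair, so it is itself BT-embeddable. The partition with one group therefore gives $(1/3,\,1/3,\,1/3)$.

The step that fails in their proof equates the distribution of a BT-embeddable group with the average of its members' distributions. They also propose a limiting version, which assigns each response its share of first places. This rule, known as random dictatorship, is well defined. It returns $(5/14,4/14,5/14)$ in Example 1, and so violates Axiom 1.

## 3 The Unique Extension of Preference Matching

### 3.1 Two Desiderata: Group Consistency and Clone Independence

Random dictatorship averages the policies of any two groups. Our first axiom requires this only when the two policies coincide. It is the consistency condition of Smith (1973) and Young (1975).

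**Axiom 2 (Group Consistency).** If $\rho(\mu,\tau)=\rho(\mu,\tau')=\pi$, then $\rho(\mu,\lambda\tau+(1-\lambda)\tau')=\pi$ for all $\lambda\in[0,1]$.

A set $S\subseteq Y$ is a *clone set* if every labeler ranks its members consecutively, as might happen with paraphrases of one answer. *Collapsing* $S$ replaces it by a single response with reference weight $\mu(S)$. We write $\mu/S$ and $\tau/S$ for the result. The next axiom adapts the condition of Tideman (1987).

**Axiom 3 (Clone Independence).** If $S$ is a clone set, then $\rho(\mu,\tau)_k=\rho(\mu/S,\tau/S)_k$ for all $k\notin S$.

The reference weight must be carried along. Otherwise preference matching would already conflict with cloning, since three tied responses receive $1/3$ each and two receive $1/2$ each.

Random dictatorship satisfies Axioms 2 and 3. RLHF with $\beta=1$ satisfies Axioms 1 and 2 wherever its maximum likelihood estimate exists, because its loss is linear in the profile. Proposition 3.4 shows that it violates Axiom 3.

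### 3.2 What Should the Target Be under Non-BT Preferences?

**Definition 3.1 (Winner-Stays Rule).** Given a current response, draw a challenger from $\mu$, ask a random labeler to compare the two, and keep the winner. The *winner-stays rule* $\rho_{\mathrm{WS}}$ returns the stationary distribution of this chain.

Any two responses are joined by a transition in at least one direction, so the chain has exactly one closed class. Its stationary distribution is the unique distribution with $\pi_i=\sum_j(\pi_i\mu_j+\mu_i\pi_j)P_{ij}$ for all $i$. Equivalently,
$$w_i-1=\sum_j\mu_j\,(w_i+w_j)\,M_{ij}\qquad\text{for all }i.\tag{2}$$

**Theorem 3.2 (Existence and Uniqueness).** *A rule satisfies preference matching, group consistency and clone independence if and only if it is $\rho_{\mathrm{WS}}$.*

On $n$ responses, BT margins form an $(n-1)$-dimensional surface in a space of dimension $\binom n2$. The theorem says that the values prescribed on these surfaces determine the rule everywhere.

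One might expect a similar extension for every KL coefficient. There is none.

**Theorem 3.3 (Rigidity of the KL Coefficient).** *If $\beta\in(0,\infty)$ and $\beta\neq1$, no $\beta$-matching rule satisfies group consistency and clone independence.*

Thus, for $\beta\ne1$, no change of loss, pair weighting or label aggregation can yield a rule with both properties while preserving the behavior of RLHF on BT data.

**Proof Idea.** Split a response into two pieces and perturb their margins. We show that the pieces keep equal densities exactly when the perturbation lies in a hyperplane. Moving within these hyperplanes, we detach small pieces of chosen responses in such a way that everything else becomes one clone set. Collapsing that set reduces the problem to two or three responses, where preference matching identifies the hyperplane.

### 3.3 Winner-Stays RLHF

The rule is the fixed point of a small modification of RLHF: label pairs that consist of one sample from the policy and one from the reference. The first-order conditions of the BT loss are then
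$$\sum_j(\pi_i\mu_j+\mu_i\pi_j)\big(P_{ij}-\sigma(r_i-r_j)\big)=0.$$
At $r=\log w$, the terms containing $\sigma$ sum to $\pi_i$. Hence a full-support policy is reproduced by reward modeling followed by (1) with $\beta=1$ exactly when it solves (2).

Alternatively, one can repeatedly fit the policy to the winners of such pairs. With exact fitting this runs the chain, which is aperiodic and therefore converges. Both procedures need only one labeler per comparison.

The rule also protects groups as well as preference matching permits.

**Proposition 3.4.** *Let $\alpha\in(0,1)$.*

1. *If a fraction at least $\alpha$ of labelers rank all of $S$ above all other responses, the winner-stays policy satisfies*
$$\pi(S)\ge\frac{\alpha\mu(S)}{\alpha\mu(S)+(1-\alpha)(1-\mu(S))}.$$
*No rule satisfying Axiom 1 guarantees more.*

2. *Let $\mu$ be uniform on $\{0,\dots,n\}$. Suppose a fraction $\alpha$ of labelers report $0\succ1\succ\dots\succ n$ and the rest report $1\succ\dots\succ n\succ0$. The winner-stays rule gives $\pi_0=\alpha/(\alpha+(1-\alpha)n)$. RLHF with equally weighted pairs and $\beta=1$ gives*
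$$\pi_0\le\exp\Big(-\Big\lfloor\frac{(1-\alpha)n}{2\lceil2\sqrt n\,\rceil}\Big\rfloor\Big).$$

## 4 Consistent Alignment without Preference Matching

We now ask which other rules satisfy Axioms 2 and 3. A rule is *pairwise* if it depends on the profile only through $M$. We replace preference matching by a pairwise version of the Pareto principle.

**Axiom 4 (Dominance).** At a profile with full support, if $P_{ik}\ge P_{jk}$ for all $k\in Y$ and some inequality is strict, then $w_i>w_j$.

**Theorem 4.1 (Three Parameters).** *Let $\rho$ be a pairwise rule satisfying Axioms 2–4. There are real constants $a,b,c$ such that, for every $Y$, $\mu$ and $\tau$, the policy $\pi=\rho(\mu,\tau)$ satisfies*
$$\pi_i-\mu_i=\sum_j\big[a\,\mu_i\mu_j+b\,(\pi_i\mu_j+\mu_i\pi_j)+c\,\pi_i\pi_j\big]M_{ij}\qquad\text{for all }i.\tag{3}$$

**Theorem 4.2 (Converse for Nonnegative Parameters).** *Let $a,b,c\ge0$ be not all zero, with $a+b\le1$. Then (3) has exactly one solution in the simplex, and this solution defines a pairwise rule satisfying Axioms 2–4.*

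The constants weight three kinds of comparison: reference against reference, policy against reference, and policy against policy.

| $(a,b,c)$ | Rule |
|---|---|
| $(1,0,0)$ | The winner of two reference samples |
| $(0,1,0)$ | The winner-stays rule |
| $(0,0,c)$ | Self-play with restarts from the reference |

In the last row, $(M\pi)_i\le1/c$ for all $i$. Every limit as $c\to\infty$ is therefore a maximal lottery, the target of unregularized Nash learning (Munos et al., 2024).

Theorem 4.1 also explains the logistic link. Suppose a rule as in that theorem returns $\pi\propto\mu e^{r}$ on two responses whenever $M_{12}=h(r_1-r_2)$, for some link $h:\mathbb R\to(-1,1)$. For densities $w>1>v>0$, equation (3) becomes
$$w-v=\big(a+b(w+v)+cwv\big)\,h\big(\log(w/v)\big).$$
Rescaling $(w,v)$ forces $a=c=0$, so $h(t)=\tanh(t/2)/b$ for $t>0$. In particular, no such rule matches Thurstone's Gaussian model.

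## 5 Related Work

The closest characterization is that of Brandl et al. (2016), revisited by Brandl and Brandt (2026). They derive maximal lotteries from population consistency and composition consistency, and give a variant based on cloning and Condorcet consistency. We borrow their combination of axioms and their view of profiles as points of a simplex. Their rules have no reference policy, and they select the majority winner between two responses, which preference matching excludes.

Holliday et al. (2026) formalize reference-dependent voting rules and study monotonicity, involvement and commutativity for DPO and Nash learning. Procaccia et al. (2025) design a reward estimator that is robust to approximate duplicates. Kim et al. (2025) study proportionality to first-place shares and note that random dictatorship is not pairwise. Xiao et al. (2024) introduced preference matching for the policy optimization step.

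The rules that we arrive at are classical. The winner-stays chain underlies the fair-bets scores (Daniels, 1969) and Rank Centrality (Negahban et al., 2017). On BT data it is Barker's sampler (Barker, 1965; Hamilton et al., 2023). Maystre and Grossglauser (2015) relate such stationary distributions to the BT likelihood. Slutzki and Volij (2006) and Palacios-Huerta and Volij (2004) axiomatize eigenvector scores for match and citation matrices, using conditions that prescribe the effect of rescaling entries. For uniform $\mu$, the rule $(0,0,c)$ is the rest point of the urn dynamics of Brandl and Brandt (2024). Our contribution is the necessity of these rules: to our knowledge, Theorems 3.2, 3.3 and 4.1 are new.

## 6 Conclusion

Preference matching has exactly one consistent and clone-independent extension, and no other KL coefficient has any. The extension changes RLHF only in the choice of pairs to be labeled.

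Uniqueness also exposes a cost. In the profile of Proposition 3.4(2) with $\alpha=3/5$ and $n=2$, the winner-stays policy is $(12,13,3)/28$, so the majority winner is not the most likely response. Axioms 1–3 are therefore incompatible with ranking a majority or Condorcet winner first.

Our results concern population profiles, variable sets of responses and unrestricted policies. They do not address finite samples or function approximation. We also do not determine which triples outside the range of Theorem 4.2 define rules.

**Broader Impacts.** This work is theoretical. The guarantee in Proposition 3.4 depends on the reference weight of a group's preferred responses, so biases in the reference policy persist after alignment.

## References

- Barker, A. A. (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian Journal of Physics*.
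- Brandl, F., Brandt, F. (2024). A natural adaptive process for collective decision-making. *Theoretical Economics*. arXiv:2103.14351.
- Brandl, F., Brandt, F. (2026). Consistent probabilistic social choice revisited. arXiv:2606.10998.
- Brandl, F., Brandt, F., Seedig, H. G. (2016). Consistent probabilistic social choice. *Econometrica*.
- Daniels, H. E. (1969). Round-robin tournament scores. *Biometrika*.
- Hamilton, I., Tawn, N., Firth, D. (2023). The many routes to the ubiquitous Bradley–Terry model. arXiv:2312.13619.
- Holliday, W. H., Lesnikowski, A., Maura-Rivero, R.-R. (2026). An axiomatic analysis of DPO and NLHF as reference-dependent probabilistic voting rules. arXiv:2611.39371.
- Kim, K., Zhang, J., Ozdaglar, A., Parrilo, P. A. (2025). Beyond RLHF and NLHF: Population-proportional alignment under an axiomatic framework. arXiv:2506.05619.
- Maystre, L., Grossglauser, M. (2015). Fast and accurate inference of Plackett–Luce models. *NeurIPS*.
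- Munos, R., et al. (2024). Nash learning from human feedback. *ICML*.
- Negahban, S., Oh, S., Shah, D. (2017). Rank Centrality: Ranking from pairwise comparisons. *Operations Research*.
- Ouyang, L., et al. (2022). Training language models to follow instructions with human feedback. *NeurIPS*.
- Palacios-Huerta, I., Volij, O. (2004). The measurement of intellectual influence. *Econometrica*.
- Procaccia, A. D., Schiffer, B., Zhang, S. (2025). Clone-robust AI alignment. arXiv:2501.09254.
- Siththaranjan, A., Laidlaw, C., Hadfield-Menell, D. (2024). Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*.
- Slutzki, G., Volij, O. (2006). Scoring of web pages and tournaments—axiomatizations. *Social Choice and Welfare*.
- Smith, J. H. (1973). Aggregation of preferences with variable electorate. *Econometrica*.
- Tideman, T. N. (1987). Independence of clones as a criterion for voting rules. *Social Choice and Welfare*.
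- Xiao, J., et al. (2024). On the algorithmic bias of aligning large language models with RLHF: Preference collapse and matching regularization. arXiv:2405.16455.
- Xiao, J., Shi, Z., Liu, K., Long, Q., Su, W. J. (2025). Theoretical tensions in RLHF: Reconciling empirical success with inconsistencies in social choice theory. arXiv preprint.
- Young, H. P. (1975). Social choice scoring functions. *SIAM Journal on Applied Mathematics*.

## Appendix A. Lemmas Shared by Sections 3 and 4

Throughout this appendix, $\rho$ satisfies Axioms 2 and 3, and one of the following holds.

- **Case I:** $\rho$ is $\beta$-matching for some $\beta\in(0,\infty)$.
- **Case II:** $\rho$ is pairwise and satisfies Axiom 4.

### A.1 Margin Matrices and Fibers

Let $K(Y)$ be the polytope of margin matrices of profiles. It is symmetric about $0$. It has full dimension among antisymmetric matrices, because swapping two adjacent responses changes the margin of only one pair. Its *interior* matrices are the margins of full-support profiles. Equivalently, they are the elements of $\lambda K(Y)$ for some $\lambda\in(0,1)$.

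Two operations preserve both membership in $K$ and interiority. One is restriction to a subset. The other is *substitution* of a margin matrix on a set $S$ for one response, where the members of $S$ inherit that response's outside margins. Substitution is realized by drawing the inner and outer rankings independently, which makes $S$ a clone set. We say that $S$ is a clone set of a matrix if its members have identical outside margins. Every such matrix in $K(Y)$ arises by substitution from two of its restrictions.

A *state* is a pair $x=(\mu,\pi)$. In Case I we also require $\pi$ to have full support. The *fiber* $F(x)$ is the set of margin matrices of profiles $\tau$ with $\rho(\mu,\tau)=\pi$. A state is *attainable* if its fiber contains an interior matrix.

**Lemma A.1.** *In Case I, every state $x$ on $n$ responses is attainable, and $F(x)$ is the intersection of $K(Y)$ with an affine subspace of codimension $n-1$. Every profile with margins in $F(x)$ has outcome $\pi$.*

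*Proof.* The case $n=1$ is trivial. Fix $\mu$, and let $G$ be the closed convex set of profiles with outcome $\pi$. For a full-support policy $q$, let $s(q)$ be the PL profile with weights $(q_i/\mu_i)^\beta$. It has full support, is continuous in $q$, and has outcome $q$. Put $\tau_0=s(\pi)$.

Let $V=\{q\in\mathbb R^Y:\sum_iq_i=1\}$, and let $\Sigma$ be a small sphere around $\pi$ in $V$. The inclusion $\Sigma\to V\setminus\{\pi\}$ is nonzero on reduced homology in degree $n-2$.

Suppose $\tau\in G$, $t>0$, and $\tau_t=\tau_0+t(\tau_0-\tau)$ is a full-support profile. We claim that $\tau_t\in G$. For small $\Sigma$, define
$$h_u(q)=\rho\big(\mu,\ s(q)+u(s(q)-\tau)\big),\qquad q\in\Sigma,\quad 0\le u\le t.$$
This homotopy avoids $\pi$, since otherwise $s(q)$ would lie between two points of $G$. The map $h_0$ is the inclusion. If $\tau_t\notin G$, then for small $\Sigma$ the image of $h_t$ lies in a ball that misses $\pi$. The inclusion would then be null-homotopic, a contradiction.

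By the claim, the convex cone $T$ generated by $G-\tau_0$ is symmetric, so it is a linear subspace. Every full-support profile in $\tau_0+T$ has the form $\tau_t$ and lies in $G$. Taking closures, $G$ is the set of all profiles in $\tau_0+T$.

Let $k$ be the codimension of $\tau_0+T$ in the affine hull of the profiles. The set $U$ of full-support profiles outside $G$ is nonempty and homotopy equivalent to the sphere $S^{k-1}$. The inclusion of $\Sigma$ factors as $\Sigma\xrightarrow{s}U\xrightarrow{\rho}V\setminus\{\pi\}$. Hence $\widetilde H_{n-2}(S^{k-1})\neq0$, which gives $k=n-1$.

Finally, every profile with the same margins as $\tau_0$ lies in $G$, by $\beta$-matching. Since $\tau_0$ has full support, $T$ contains every direction that leaves the margins unchanged. Membership in $G$ therefore depends only on margins, and passing to margins preserves the codimension. ∎

In both cases, then, every profile with margins in $F(x)$ has outcome $\pi$. We use three consequences.

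- **Closedness.** Fibers are convex. If $M_t\in F(x_t)$, $M_t\to M$, and $x_t$ converges to a state $x$, then $M\in F(x)$. This follows from continuity and compactness of the set of profiles.
- **Collapsing.** If $M\in F(x)$ has a clone set $S$, then $M/S\in F(x/S)$, where $x/S$ sums both $\mu$ and $\pi$ over $S$. This is Axiom 3.
- **Copying.** Replace a response by clones with zero mutual margins, dividing its weight among them. Then each copy has the density of the original, and the other densities are unchanged. For equal shares, order the copies uniformly at random and use neutrality and Axiom 3. Rational shares follow by collapsing, and real shares by closedness.

### A.2 Splitting and Merging

For $i\in Y$ and $\theta\in(0,1)$, let $x^{i,\theta}$ be the state on $Y\cup\{i'\}$ in which $i'$ takes a fraction $\theta$ of both $\mu_i$ and $\pi_i$. For $d\in\mathbb R^Y$, define the antisymmetric matrix $N=[M,d]_\theta$ by
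$$N_{i'j}=M_{ij}+(1-\theta)d_j,\qquad N_{ij}=M_{ij}-\theta d_j\quad(j\in Y\setminus\{i\}),\qquad N_{i'i}=d_i.$$
The remaining margins are those of $M$. The map $(M,d)\mapsto N$ is a linear bijection. The matrix $M$ is a convex combination of two restrictions of $N$, so it is interior whenever $N$ is. Passing from $N$ to $M$ is called *merging*.

**Lemma A.2 (Merging).** *If $[M,d]_\theta\in F(x^{i,\theta})$, then $M\in F(x)$.*

*Proof.* Exchanging the names $i$ and $i'$ replaces $(\theta,d)$ by $(1-\theta,-d)$, so assume $\theta\le1/2$.

If $\theta=1/2$, neutrality puts $[M,-d]_\theta$ in the same fiber. By convexity the fiber contains $[M,0]_\theta$, and collapsing gives the claim.

If $\theta<1/2$, replace $i$ by copies of weights $\theta\mu_i$ and $(1-2\theta)\mu_i$. By the previous case we may merge the first copy with $i'$. This gives $[M,d/2]_{2\theta}\in F(x^{i,2\theta})$.

Iterate, exchanging names whenever the fraction exceeds $1/2$. Either the fraction reaches $1/2$, or the vectors tend to $0$ while the fraction visits $[1/4,1/2]$ infinitely often. In the latter case, closedness gives $[M,0]_{\theta^*}\in F(x^{i,\theta^*})$ for some $\theta^*$, and we collapse. ∎

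### A.3 Benchmarks

Fix an interior $M\in F(x)$, a response $i$ and a fraction $\theta$. Define
$$D=\{d:[M,d]_\theta\text{ is interior}\},\qquad Z=\{d\in D:[M,d]_\theta\in F(x^{i,\theta})\}.$$
The set $D$ is open and convex. The set $Z$ is convex and contains $0$.

**Lemma A.3.** *There is a nonzero $\gamma\in\mathbb R^Y$ with $Z=D\cap\gamma^\perp$. In Case II, $\gamma$ can be chosen strictly positive.*

*Proof.* In Case I, let $T$ and $T'$ be the direction spaces of $F(x)$ and $F(x^{i,\theta})$. In the coordinates $(M,d)$, copying and merging give
$$T\times\{0\}\subseteq T'\subseteq T\times\mathbb R^Y.$$
Thus $T'=T\times H$ for a subspace $H$. By Lemma A.1, $Z=D\cap H$ and $H$ has codimension $n-(n-1)=1$.

In Case II, let $g(d)$ be the density of $i'$ minus that of $i$ at $[M,d]_\theta$. By Lemma A.2, $Z$ is exactly the zero set of $g$ in $D$. Axiom 4 gives $g(d)>0$ for nonzero $d\ge0$, and $g(d)<0$ for nonzero $d\le0$.

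Let $d\in Z$ and $s>0$ with $-sd\in D$. For small $t\neq0$, the segment from $t\mathbf 1$ to $t\mathbf 1+s(t\mathbf 1-d)$ lies in $D$. It misses $Z$, since otherwise convexity would put $t\mathbf 1$ in $Z$. So $g$ has the sign of $t$ at the far endpoint. Letting $t\to0$ from both sides gives $g(-sd)=0$.

As in Lemma A.1, it follows that $Z=D\cap H$ for a subspace $H$. Since $g$ takes both signs, $H$ is proper and disconnects $D$, so it is a hyperplane. It contains no nonzero nonnegative vector, so it has a strictly positive normal. ∎

We call $\gamma$ the *benchmark* of $i$. The next lemma shows that it is well defined, and we write it as $\gamma^i(x)$.

**Lemma A.4.** *Up to scale, the following hold.*

1. *The benchmark depends only on $x$ and $i$.*
2. *In $x^{j,\lambda}$, each response has the benchmark of its parent in $x$, with entry $j$ divided between $j'$ and $j$ in the ratio $\lambda:(1-\lambda)$.*
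3. *Suppose $\gamma^i(x)$ is positive and some interior $M\in F(x)$ has a clone set $S\not\ni i$. Then $\gamma^i(x/S)$ is obtained by summing the entries of $\gamma^i(x)$ over $S$.*

*Proof.* (1) Take two interior matrices in $F(x)$. By convexity, the hyperplane at their midpoint contains both of their hyperplanes, so all three coincide.

Next let $\theta<\theta'$ and $d\in Z$. In $[M,d]_\theta$, make a copy of $i$ with weight $(\theta'-\theta)\mu_i$ and merge it with $i'$. The result is $[M,(\theta/\theta')d]_{\theta'}$. So the hyperplane is also independent of $\theta$.

(2) Start from the matrix in which $j$ and $j'$ are copies. Split a response $k$ with fraction $\theta$, and take $d$ in the corresponding set $Z$. Define $\bar d\in\mathbb R^Y$ by $\bar d_j=\lambda d_{j'}+(1-\lambda)d_j$, leaving the other entries unchanged.

If $k\notin\{j,j'\}$, merging $j$ with $j'$ gives $[M,\bar d]_\theta$. If $k=j'$, merging the remainder of $j'$ with $j$ gives
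$$\Big[M,\ \frac{1-\theta}{1-\theta\lambda}\,\bar d\Big]_{\theta\lambda}.$$
The case $k=j$ is symmetric. In each case $\bar d$ is orthogonal to the parent's benchmark. This is a nontrivial linear condition on $d$, so it defines the hyperplane.

(3) Let $d$ be small, constant on $S$ and orthogonal to $\gamma^i(x)$. Then $[M,d]_\theta\in F(x^{i,\theta})$ has clone set $S$. Collapsing shows that the hyperplane orthogonal to the summed benchmark is contained in the hyperplane for $x/S$. The two are therefore equal. ∎

Whenever a benchmark can be chosen positive, we normalize it to sum to one and write
$$\kappa_{ij}=\gamma^i_j/\mu_j,\qquad m_i(M)=\sum_j\gamma^i_jM_{ij}.$$

### A.4 Probes

**Lemma A.5 (Probes).** *Let $M\in F(x)$ be interior, and let $i_1,\dots,i_k$ be responses with positive benchmarks, with repetitions allowed. Let $y$ be the state on $\{z_1,\dots,z_k,*\}$ in which the probe $z_t$ has weight $\eta_t$ and density $w_{i_t}$, and $*$ takes the remaining weight and probability. For all sufficiently small $\eta_1,\dots,\eta_k>0$:*

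1. *The state $y$ is attainable. Each $z_s$ has a positive benchmark, whose entry at $z_t$ is $\eta_t\kappa_{i_si_t}$.*
2. *For a single probe of weight $\eta$ taken from $i$, the margin $m_i(M)/(1-\eta\kappa_{ii})$ of the probe over $*$ is interior and lies in $F(y)$.*

*Proof.* We split off the probes one at a time, keeping $Y$ a clone set. Let $N$ be the current interior matrix, which lies in the fiber of the current state. Let $i=i_t$, and let $\theta$ be $\eta_t$ divided by the current weight of $i$. The current benchmark $\gamma$ of $i$ is positive by Lemma A.4(2). Put
$$m=\frac{\sum_{j\in Y}\gamma_jN_{ij}}{\sum_{j\in Y}\gamma_j-\theta\gamma_i},\qquad d_i=m,\qquad d_j=\frac{m-N_{ij}}{1-\theta}\quad(j\in Y\setminus\{i\}),$$
and set $d=0$ on the earlier probes. Then $\gamma\cdot d=0$. Also $|m|<1$, because $m$ is a weighted average of the $N_{ij}$ for $j\in Y$.

In $[N,d]_\theta$, the new probe has margin $m$ against every member of $Y$. The set $Y\cup\{z_t\}$ is a clone set with the previous outside margins of $Y$. The margins within $Y$ change by $O(\theta)$, so they remain interior throughout the construction if all the $\eta_t$ are small. Thus $[N,d]_\theta$ arises by substitution from interior matrices and is interior. By Lemma A.3 it lies in the fiber of the split state.

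After the last step, collapse $Y$ to $*$. Lemma A.4 gives the stated benchmarks. For a single probe, $\theta\gamma_i=\eta\kappa_{ii}$, which gives the stated margin. ∎

## Appendix B. Proofs of Technical Results in Section 3

### B.1 Proof of Theorem 3.3

Assume Case I, and write
$$\psi(w,v)=\frac{w^\beta-v^\beta}{w^\beta+v^\beta}.$$
Every fiber contains the interior BT matrix $\big(\psi(w_i,w_j)\big)_{ij}$. With two responses, this is its only element, by Lemma A.1.

**Positive Benchmarks Exist.** Fix $\mu$ on $n\ge2$ responses. We first show that the line spanned by $\gamma^i(\mu,\pi)$ is continuous in $\pi$. Let $\pi_t\to\pi$, with BT matrices $M_t\to M$, and suppose unit benchmarks $\gamma_t$ converge to $\gamma$. Any small $d\perp\gamma$ is a limit of small vectors $d_t\perp\gamma_t$. Closedness applied to $[M_t,d_t]_{1/2}$ gives $d\in Z$. So $\gamma$ is the benchmark at $\pi$.

Let $\Omega$ be the set of full-support $\pi$ for which all benchmarks can be chosen positive. By continuity, $\Omega$ is open. The state $(\mu,\mu)$ is obtained by repeatedly splitting a single response. By Lemma A.4(2), all of its benchmarks equal $\mu$, so $\mu\in\Omega$.

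**One Probe.** Consider any state, an interior $M$ in its fiber, and a response $i$ with positive benchmark and density $w$. A probe of weight $\eta$ leaves $*$ with density $v_\eta=(1-\eta w)/(1-\eta)$. Lemma A.5(2) gives
$$(1-\eta\kappa_{ii})\,\psi(w,v_\eta)=m_i(M)$$
for all small $\eta$. Letting $\eta\to0$, we obtain
$$m_i(M)=\psi(w,1).\tag{4}$$

If $w\ne1$, then $v=v_\eta$ ranges over an interval, and $\eta=(1-v)/(w-v)$. On that interval,
$$\psi(w,v)=\frac{\psi(w,1)\,(w-v)}{w-v-\kappa_{ii}(1-v)}.\tag{5}$$
A response with positive benchmark and $w\ne1$ exists, since $\Omega$ is open and nonempty. By (5), the function $v^\beta=w^\beta(1-\psi)/(1+\psi)$ is fractional linear in $v$ on an interval. Its Schwarzian derivative $(1-\beta^2)/(2v^2)$ must therefore vanish, so $\beta=1$. ∎

### B.2 Proof of Theorem 3.2

**Sufficiency.** Theorem 4.2, proved independently below, shows that $\rho_{\mathrm{WS}}$ is a rule satisfying Axioms 2 and 3. On a BT-embeddable profile, the densities $w\propto e^r$ satisfy $(w_i+w_j)M_{ij}=w_i-w_j$. They therefore solve (2), which proves Axiom 1.

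**Necessity.** Continue the argument of B.1 with $\beta=1$. Let $\pi\in\Omega$ have no density equal to $1$, and write $w=w_i$ and $u=w_j$. Equation (5) becomes
$$w-v-\kappa_{ii}(1-v)=\psi(w,1)(w+v).$$
Comparing coefficients of $v$ gives $\kappa_{ii}=2w/(w+1)$.

Now take probes of weight $\eta$ from $i$ and $j$. The response $*$ has density $v=(1-\eta w-\eta u)/(1-2\eta)$. Apply (4) to the first probe, using the BT matrix of this three-response state. By Lemma A.5(1),
$$\eta\kappa_{ij}\,\psi(w,u)+(1-\eta\kappa_{ii}-\eta\kappa_{ij})\,\psi(w,v)=\psi(w,1).$$
For small $\eta$ we have $v\neq u$, so this equation determines $\kappa_{ij}$.

The value $\kappa_{ij}=(w+u)/(w+1)$ solves it. Indeed, the coefficient of $\psi(w,v)$ is then $(1-2\eta)(w+v)/(w+1)$, and the left side is
$$\frac{\eta(w-u)+(1-2\eta)(w-v)}{w+1}=\frac{w-1}{w+1}.$$
Hence
$$\gamma^i_j=\frac{\mu_j(w_i+w_j)}{w_i+1}\tag{6}$$
on a dense subset of $\Omega$.

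By continuity of benchmarks, (6) holds on the closure of $\Omega$ in the open simplex. Its right side is positive there, so $\Omega$ is relatively closed. Being also open and nonempty, $\Omega$ is the whole open simplex.

Substituting (6) into (4) gives (2). Thus $\rho=\rho_{\mathrm{WS}}$ on the set of full-support profiles at which $\rho$ has full support. This set is nonempty and open. It is also closed among full-support profiles, because both rules are continuous and the winner-stays chain is irreducible at such profiles. It therefore contains every full-support profile. Continuity extends the equality to all profiles. ∎

### B.3 Proof of Proposition 3.4

(1) The stationary flow into $S$ is at least $\alpha\mu(S)(1-\pi(S))$. The flow out of $S$ is at most $(1-\alpha)(1-\mu(S))\pi(S)$. The two flows are equal, which gives the bound.

For optimality, let a fraction $\alpha$ of labelers rank $S$ first and the rest rank it last, with uniformly random orders inside $S$ and its complement. This profile is BT-embeddable, with $e^{r}=\alpha$ on $S$ and $e^r=1-\alpha$ elsewhere. Axiom 1 forces equality in the bound.

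(2) The winner-stays value follows by collapsing $\{1,\dots,n\}$ and applying Axiom 1.

For RLHF, the win graph is strongly connected, so the maximum likelihood reward exists. It satisfies $\sum_j\sigma(r_i-r_j)=\sum_jP_{ij}$ for every $i$, and hence is ordered by Borda score. Thus $r_1>\dots>r_n$, and $r_k>r_0$ for $1\le k\le(1-\alpha)n$.

Summing the first-order conditions over $T=\{1,\dots,k\}$ gives
$$\sum_{i\in T,\ j\notin T}\sigma(r_j-r_i)=\alpha k<n.$$
Let $\ell=\lceil2\sqrt n\,\rceil$ and $\ell\le k\le n-\ell$. If $r_{k-\ell+1}-r_{k+\ell}\le1$, the left side is at least $\ell^2\sigma(-1)>n$, a contradiction. So the reward drops by more than $1$ across any $2\ell$ consecutive responses in $\{1,\dots,n\}$.

There are $J=\lfloor(1-\alpha)n/(2\ell)\rfloor$ disjoint blocks of this length ranked above response $0$. If $J\ge1$, then $\pi_0\le e^{r_0-r_1}\le e^{-J}$. For $J=0$ the bound is trivial. ∎

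## Appendix C. Proofs of Technical Results in Section 4

### C.1 Proof of Theorem 4.1

We are in Case II, so every benchmark of an attainable state is positive. Let $W$ be the set of densities that occur in attainable states. By Axiom 4 with two responses, $W$ has elements on both sides of $1$.

**Step 1: $\kappa_{ij}$ depends only on $(w_i,w_j)$.** Suppose the same pair of densities occurs in two attainable states. From each state take the two corresponding probes, with a common small weight $\eta$. The resulting three-response states are identical, so they have the same benchmarks. By Lemma A.5(1), the two values of $\kappa_{ij}$ agree. We write $\kappa_{ij}=\kappa(w_i,w_j)$, allowing $i=j$.

**Step 2: $\kappa$ is affine in its second argument.** Fix an attainable state and a response $i$. Let $\delta\in\mathbb R^Y$ satisfy $\sum_j\delta_j=\sum_j\delta_jw_j=0$, with positive and negative parts $\delta^\pm$. Take a probe of weight $\eta$ from $i$, and a probe of weight $\eta\delta_j$ from each $j$ with $\delta_j>0$. The benchmark of the first probe sums to one, so
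$$\eta\,\kappa(w_i,w_i)+\eta\sum_j\delta_j^+\kappa(w_i,w_j)+\mu_*\,\kappa(w_i,w_*)=1.$$
Repeating this with $\delta^-$ gives the same $\mu_*$ and $w_*$. Subtracting yields $\sum_j\delta_j\kappa(w_i,w_j)=0$.

Thus $\kappa(w_i,w_j)$ is an affine function of $w_j$ within the state. Since $\sum_j\mu_j\kappa_{ij}=\sum_j\mu_jw_j=1$, it has the form $1+s(w_j-1)$. If $w_i\ne1$, taking $j=i$ shows that $s$ depends only on $w_i$. Hence
$$\kappa(w_i,w_j)=1+s(w_i)(w_j-1)\qquad(w_i\neq1).$$

**Step 3: $m_i(M)$ depends only on $w_i$ when $w_i\neq1$.** Let $\Lambda(w)$ be the set of values $m_i(M)$ over all attainable states, interior matrices in their fibers, and responses of density $w$. Let $\varphi_\eta(m)$ be the density of a response with weight $\eta$ and margin $m$ over a single opponent. By Lemma A.5(2), each $m\in\Lambda(w)$ satisfies
$$\varphi_\eta\Big(\frac{m}{1-\eta\kappa(w,w)}\Big)=w\quad\text{for all small }\eta.$$
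By Axiom 2, every $m$ strictly between two elements of $\Lambda(w)$ then has $\varphi_\eta(m)=w$ for all small $\eta$. The open intervals $(\inf\Lambda(w),\sup\Lambda(w))$ are therefore pairwise disjoint. So $\Lambda(w)$ is a singleton for all but countably many $w\in W$.

In the same two-response state, the opponent has density $v_\eta=(1-\eta w)/(1-\eta)$. Its benchmark gives weight $\eta\kappa(v_\eta,w)>0$ to the probe, so
$$-\frac{\eta\,\kappa(v_\eta,w)}{1-\eta\kappa(w,w)}\,m\in\Lambda(v_\eta).$$
If $w\ne1$ and $\Lambda(w)$ had two elements, then so would $\Lambda(v_\eta)$ for every small $\eta$. These are uncountably many distinct densities, a contradiction. Write $\Lambda(w)=\{m(w)\}$. Copying gives $\varphi_\eta(0)=1$, so $m(w)\neq0$.

**Step 4: The three constants.** For $w\in W\setminus\{1\}$, define the affine function
$$B_w(u)=\frac{w-1}{m(w)}\big(1+s(w)(u-1)\big).$$
Steps 2 and 3 give, at every interior matrix,
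$$w_i-1=\sum_j\mu_jB_{w_i}(w_j)M_{ij}\qquad(w_i\neq1).\tag{7}$$

With two responses of densities $w\ne v$, the two equations in (7) read $w-v=B_w(v)M_{12}$ and $w-v=B_v(w)M_{12}$. Therefore
$$B_w(v)=B_v(w).\tag{8}$$
By Lemma A.5, for each $w\in W\setminus\{1\}$ this holds for all $v$ sufficiently close to $1$ on the opposite side.

Given any three elements $w>1$ of $W$, choose two values $v<1$ for which (8) holds with all three. At both values, $B_w(v)=B_v(w)$ is affine in $w$. Hence both coefficients of $B_w$ are affine in $w$ on the triple, and so on all of $W\cap(1,\infty)$. We may thus write
$$B_w(u)=A_+(w,u)=a+bw+b'u+cwu\qquad(w>1).$$
Likewise, $B_w(u)=A_-(w,u)$ for $w<1$, where $A_-$ is affine in each variable. By (8), $A_+(w,v)=A_-(v,w)$ on a $2\times2$ grid, and hence identically.

To see that $b=b'$, start with two responses and an interior positive margin. Copy the winner, and give one copy a small positive margin over the other. Continuity and Axiom 4 give densities $w_1>w_2>1>w_3$ with $M_{12}>0$. Multiply (7) by $\mu_i$ and sum over $i$. The pairs involving response $3$ cancel, leaving
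$$0=\mu_1\mu_2(b-b')(w_1-w_2)M_{12}.$$
So $b=b'$ and $A_+=A_-$. Multiplying (7) by $\mu_i$ now gives (3) whenever $w_i\ne1$.

**Step 5: The remaining cases.** Summed over $i$, both sides of (3) vanish. So (3) holds in full at every interior matrix where at most one density equals $1$.

Fix two responses and write interior matrices as $[M,d]_\theta$, with these responses as the two pieces. For each $M$, Lemmas A.2 and A.3 show that their densities are equal only for $d$ in a hyperplane. The set of matrices where they are equal is thus closed and nowhere dense. Matrices with pairwise distinct densities are therefore dense, and continuity gives (3) everywhere. ∎

### C.2 Proof of Theorem 4.2

Equation (3) can be written as $\pi_iL_i(\pi)=\mu_iR_i(\pi)$, where
$$L_i=1-b(M\mu)_i-c(M\pi)_i,\qquad R_i=1+a(M\mu)_i+b(M\pi)_i.$$
Since $a+b\le1$, we have $R_i\ge0$ on the simplex.

**Existence.** Consider the map $\pi_i\mapsto\pi_i+h(\mu_iR_i-\pi_iL_i)$. It preserves the sum of the coordinates because $M$ is antisymmetric, and it preserves nonnegativity for small $h>0$. Brouwer's fixed-point theorem gives a solution.

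**Uniqueness for $c=0$.** The difference $e$ of two solutions sums to zero and satisfies
$$\sum_j e_j\,\mu_i(1+bM_{ij})=e_i\sum_j\mu_j(1+bM_{ji})\qquad\text{for all }i.$$
So $e$ is an invariant signed measure of the chain with rate $\mu_i(1+bM_{ij})\ge0$ from $j$ to $i$. Every pair has a positive rate in at least one direction, so there is one closed class. Thus $e$ is a multiple of the stationary distribution. Since it sums to zero, $e=0$.

**Uniqueness for $c>0$.** Put $y=b\mu+c\pi\ge0$. Multiplying (3) by $c$ gives
$$y_i\big(1-(My)_i\big)=\nu_i,\qquad \nu_i=\mu_i\big(b+c+(ac-b^2)(M\mu)_i\big).$$
Here $|ac-b^2|\le b+c$ and $|(M\mu)_i|<1$. So $\nu_i>0$, $y_i>0$, and $\nu_i/y_i+(My)_i=1$.

Subtract these equations for two solutions $y,y'$, multiply by $y_i-y_i'$, and sum over $i$. Antisymmetry of $M$ leaves
$$\sum_i\frac{\nu_i(y_i-y_i')^2}{y_iy_i'}=0,$$
so $y=y'$.

**The Axioms.** Uniqueness gives neutrality and, with compactness of the simplex, continuity. For fixed $\pi$, equation (3) is affine in $M$, which gives Axiom 2.

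If $S$ is a clone set, sum (3) over $i\in S$. The terms inside $S$ cancel. By bilinearity of the coefficients, $\pi/S$ solves the collapsed system, and uniqueness gives Axiom 3.

At a full-support profile, $R_i>0$. Hence $\pi_i>0$, $L_i>0$ and $w_i=R_i/L_i$. If $i$ dominates $j$, then $(M\mu)_i>(M\mu)_j$ and $(M\pi)_i>(M\pi)_j$. Since $a,b,c$ are nonnegative and not all zero, $w_i>w_j$. This is Axiom 4. ∎
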